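# A Short Proof of Global Convergence of SGD for Logistic Loss on Two Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note we give a short proof of the guarantee of Gopalani, Jha and Mukherjee for constant step-size SGD on the regularized logistic risk of depth 2 nets of any width and on any data. The key observation is that their error bound already holds at initialization, and that SGD can add little to the error in the time allowed. The bound then follows from the descent inequality, integration by parts, and the Cauchy–Schwarz and Jensen inequalities, for every positive amount of regularization. No Villani condition, stochastic differential equation or mixing estimate is needed. For analytic gates, such as sigmoid and tanh, a volume comparison makes the constants independent of the target accuracy. For gates that are only smooth, one constant grows at most logarithmically, and we show that it cannot always be bounded.

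## 1 Introduction

Most global guarantees for training neural nets require either a very wide net or specially structured data. Gopalani et al. (2024) state one that requires neither, for depth 2 nets trained by SGD on the logistic loss with weight decay.

Their argument first shows that, above a threshold of regularization, the loss is a Villani function. It then invokes the theory of Shi et al. (2020), which approximates SGD by a diffusion and proves that the diffusion mixes to a Gibbs measure. We prove the guarantee without either step.

**Theorem 1.1 (Informal Statement of Lemma 3.2).** *Take a depth 2 sigmoid or tanh net of any width, any data and any positive weight decay. From the initial distributions allowed by Gopalani et al., $O(1/\epsilon)$ SGD steps of size $\Theta(\epsilon)$ give an expected regularized logistic risk within $\epsilon$ of the global minimum.*

The proof is short because the theorem compares the initial distribution with a Gibbs measure whose temperature is the step-size $s$. That comparison already controls the initial risk.

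**Lemma 1.2 (Informal Statement of Inequality (5.3)).** *For these nets, an initial distribution at $\chi^2$-divergence $\chi^2$ from the Gibbs measure has excess risk $O\big(s(1+u+\chi e^{-u})\big)$, simultaneously for all $u\ge0$.*

Thus the exponentially decaying term in the theorem can be produced without running any dynamics.

**Organization.** Section 2 reviews earlier work and Section 3 states the results. Section 4 compares the two arguments, Section 5 gives the proof, and Section 6 concludes. Appendix A proves the volume comparison used for analytic gates. Appendices B and C contain a counterexample and an explicit Poincaré constant, and the proof does not depend on them.

## 2 Related Work

**Review of the Villani Function Approach.** The closest work is Gopalani et al. (2024), whose Theorem 3.2 and Lemma 3.3 we reprove, together with its squared-loss predecessor (Gopalani & Mukherjee, 2022). The method has since been applied to Langevin Monte Carlo (Kumar et al., 2025), and to attention layers and low-rank adaptation (Sun et al., 2026). These papers all pass through a Poincaré inequality and a mixing theorem. We know of no earlier proof of the SGD guarantee that avoids this route.

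**Review of the Tools Used Here.** The individual ingredients of our proof are standard.

- Step I is the usual descent inequality for non-convex SGD (Ghadimi & Lan, 2013).
- Step II is the Cramér–Rao argument.
- Step III is a Rényi-type change of measure (Bégin et al., 2016) combined with a truncation. Tsipory et al. (2026) use such changes of measure for Langevin training of wide nets.
- The logarithm in Step IV is the one in the Gibbs risk bound of Raginsky et al. (2017).

The volume comparison of Appendix A is also known, as a consequence of the integration theory of Lion & Rolin (1998) and Comte et al. (2000). The case we need follows as well from Laplace expansions based on resolution of singularities (Lin, 2017, Theorem 2.10). We use neither theory, and instead give a direct proof by the classical one-sided form of Steiner symmetrization.

**Related Work on Lower Bounds.** Constant step-size SGD can need exponential time to leave a spurious well (Azizian et al., 2025; Ozgul et al., 2026). This is compatible with Theorem 1.1, because by Lemma 1.2 the allowed initial distributions put little mass in such wells.

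## 3 Setup and Main Results

**Definition 1 (The Net, the Loss and SGD).** Fix $a\in\mathbb R^p$ and data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|x_i\|\le B_x$ for $i=1,\dots,n$. Write $\ell(z)=\log(1+e^{-z})$. For $W\in\mathbb R^{p\times d}$ and $\lambda>0$ put
$$\tilde L_i(W)=\ell\big(y_i\,a^\top\sigma(Wx_i)\big),\qquad \tilde L(W)=\frac1n\sum_{i=1}^n\tilde L_i(W)+\frac\lambda2\|W\|^2,$$
where $\sigma$ acts entrywise and $\|\cdot\|$ is the Euclidean or Frobenius norm. SGD with step-size $s$ is the iteration
$$W^{k+1}=W^k-s\,g_k,\qquad g_k=\frac1b\sum_{i\in\mathcal B_k}\nabla\tilde L_i(W^k)+\lambda W^k.$$
Each mini-batch $\mathcal B_k$ has size $b$ and is drawn uniformly, independently of the past.

**Definition 2 (The Activation).** We assume that $\sigma\in C^\infty(\mathbb R)$, with $|\sigma|\le B_\sigma$, $|\sigma'|\le M_D$ and $|\sigma''|\le M_D'$.

The $\tilde L_i$ are bounded, so $\tilde L$ differs from $\frac\lambda2\|W\|^2$ by a bounded function and attains its minimum. Put
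$$F=\tilde L-\min\tilde L,\qquad D=pd,\qquad G=\|a\|M_DB_x.$$
Let $w_j$ be the rows of $W$. The gradient of $W\mapsto a^\top\sigma(Wx)$ has rows $a_j\sigma'(w_j^\top x)x$, and its Hessian is block diagonal with blocks $a_j\sigma''(w_j^\top x)xx^\top$. Since $|\ell'|\le1$ and $|\ell''|\le\frac14$, we get
$$\|\nabla\tilde L_i\|\le G,\qquad \|\nabla^2\tilde L\|_{\rm op}\le\lambda+\tfrac14G^2+\|a\|_\infty M_D'B_x^2.\tag{3.1}$$
Let $\beta={\rm gLip}(\tilde L)$ be any Lipschitz constant of $\nabla\tilde L$.

**Definition 3 (Gibbs Quantities).** Let $\mu_s=Z_s^{-1}e^{-2F/s}$ be the Gibbs probability density. For a probability density $\rho$, set
$$\|\rho-\mu_s\|_{\mu_s^{-1}}=\Big(\int\frac{(\rho-\mu_s)^2}{\mu_s}\,dW\Big)^{1/2},\qquad C(s,\tilde L)=\big(\mathbb E_{\mu_s}F^2\big)^{1/2}.$$
Let $\lambda_s>0$ be any constant, for instance the largest, such that
$${\rm Var}_{\mu_s}[h]\le\frac{s}{2\lambda_s}\,\mathbb E_{\mu_s}\|\nabla h\|^2\qquad\text{for all }h\in C_c^\infty.\tag{3.2}$$

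This is the Poincaré constant in the sense of Gopalani et al. (2024), and $C(s,\tilde L)$ is exactly the constant specified in their Appendix C.

**Theorem 3.1 (Error Bound for Arbitrary Initialization).** *Let $\lambda,T,\epsilon>0$, and put $B=\beta T(2+G^2/2)$. There is a constant $A>0$ with the following property. Run SGD with step-size*
$$s^*=\min\Big(\frac1\beta,\ \frac{\epsilon}{A+B}\Big),$$
*with $W^0$ drawn from any density $\rho\in L^2(1/\mu_{s^*})$. Then for every integer $0\le k\le T/s^*$,*
$$\mathbb E\tilde L(W^k)-\inf\tilde L\ \le\ \epsilon+C(s^*,\tilde L)\,\|\rho-\mu_{s^*}\|_{\mu_{s^*}^{-1}}\,e^{-\lambda_{s^*}T}.\tag{3.3}$$
*Moreover:*

*(a) For every activation in Definition 2, one can take $A=O(\log(1/\epsilon))$ as $\epsilon\to0$.*

*(b) If $\sigma$ is real analytic, as sigmoid and tanh are, then $A$ can be taken to depend on $\tilde L$ alone. The same holds for any $\sigma$ in Definition 2 if $\nabla^2\tilde L$ is nonsingular at every global minimizer.*

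At $k=T/s^*$ the exponential equals $e^{-s^*\lambda_{s^*}k}$, and (3.3) is the conclusion of Theorem 3.2 of Gopalani et al. Their Lemma 3.3 follows at once.

**Lemma 3.2 (Global Convergence for Any Width and Any Data).** *Let $s^*$ be the step-size of Theorem 3.1 for accuracy $\epsilon/2$, and suppose that*
$$\|\rho-\mu_{s^*}\|_{\mu_{s^*}^{-1}}\le\frac{\epsilon\,e^{\lambda_{s^*}T}}{2\,C(s^*,\tilde L)}.$$
*Then $\mathbb E\tilde L(W^k)-\inf\tilde L\le\epsilon$ at $k=\lfloor T/s^*\rfloor$. For sigmoid and tanh gates, $s^*=\Theta(\epsilon)$ and $k=O(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Each term on the right of (3.3) is at most $\epsilon/2$. The rates follow from part (b). ∎

We make three remarks on these statements.

*Firstly,* the original hypothesis $\lambda>\lambda_c=\frac12M_D\,{\rm Lip}(\sigma)B_x^2\|a\|^2$ is not needed. The constant $B$ is also explicit, and linear in $T$.

*Secondly,* (3.3) includes $k=0$. The guarantee therefore says that SGD preserves the quality of its initialization. It does not show that SGD escapes bad local minima.

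*Finally,* the original theorem chooses its constants after $T$ and $\epsilon$, and Theorem 3.1 proves that statement for every activation in Definition 2. The original notation $A(\tilde L)$, and the $O(1/\epsilon)$ rate announced for sigmoid and tanh, further ask that $A$ not depend on $\epsilon$. Part (b) supplies this. No proof can supply it for all smooth activations, as Appendix B shows.

**Proposition 3.3.** *There is a one-gate net satisfying Definitions 1 and 2, with $\lambda>\lambda_c$, that has the following property. For any fixed $T,A,B>0$, inequality (3.3) fails for arbitrarily small $\epsilon$, with $\rho=\mu_{s^*}$ and with $k=T/s^*$ an integer.*

## 4 Overview of the Argument

The original proof needs the following chain of results:

1. the Villani condition for $\tilde L$;
2. the Poincaré inequality that it implies;
3. well-posedness and exponential convergence of a Fokker–Planck equation;
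4. an $O(s)$ bound on the stationary risk;
5. a weak approximation theorem comparing SGD with the diffusion.

Only the fourth has a counterpart below. We show that SGD adds $O(sT)$ to the risk (Step I) and that $\lambda_s\le\beta$ (Step II). We then bound the initial risk with a free parameter $u$ (Step III). Taking $u=\lambda_sT$ gives the exponential in (3.3), at a cost of $2su\le2s\beta T$ that is absorbed by $B$. Step IV chooses $A$.

The diffusion of Shi et al. (2020) is derived by modelling the gradient noise as a standard Gaussian. Mini-batch noise need not have that form, and with a full batch it vanishes. Step I uses only the mean and variance of the noise, so it applies directly to the algorithm of Definition 1.

## 5 Proof of Theorem 3.1

Fix $0<s\le1/\beta$. Abbreviate $\mu=\mu_s$, $C=C(s,\tilde L)>0$ and $\chi=\|\rho-\mu\|_{\mu^{-1}}$. Define
$$M(s)=\int F^2e^{-2F/s}\,dW,\qquad \Lambda(s)=\log\frac{M(2s)}{M(s)}\ \ge0.$$

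### Step I: SGD adds little to the risk

Given $W^k$, the vector $g_k$ has mean $\nabla F(W^k)$. By (3.1) its total variance is at most $G^2$. Taylor's formula and $s\beta\le1$ give
$$\begin{aligned}\mathbb E\big[F(W^{k+1})\mid W^k\big]&\le F(W^k)-s\|\nabla F(W^k)\|^2+\frac{\beta s^2}2\big(\|\nabla F(W^k)\|^2+G^2\big)\\&\le F(W^k)+\tfrac12\beta G^2s^2.\end{aligned}$$
Hence, whenever $ks\le T$,
$$\mathbb EF(W^k)\le\mathbb E_\rho F+\tfrac12\beta G^2Ts.\tag{5.1}$$

### Step II: The Poincaré constant is at most $\beta$

Let $w$ be the first coordinate of $W$, centered under $\mu$. Since $\mu$ has Gaussian tails, we may integrate by parts:
$$\mathbb E_\mu[w\,\partial_1F]=\frac s2,\qquad \mathbb E_\mu[(\partial_1F)^2]=\frac s2\,\mathbb E_\mu[\partial_1^2F]\le\frac{s\beta}2.$$
By a smooth cutoff, (3.2) also applies to $h=w$. Cauchy–Schwarz now gives $\frac{s^2}4\le\frac s{2\lambda_s}\cdot\frac{s\beta}2$, that is,
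$$\lambda_s\le\beta.\tag{5.2}$$

### Step III: The bound holds at initialization

Put $h=Fe^{F/(2s)}$, so that $\mathbb E_\mu h^2=M(2s)/Z_s=C^2e^{\Lambda(s)}$. For any $r\ge0$, the cases $F\le r$ and $F>r$ both give
$$F\le r+e^{-r/(2s)}h.$$
Since $\|\rho/\mu\|_{L^2(\mu)}\le1+\chi$, Cauchy–Schwarz gives $\mathbb E_\rho h\le(1+\chi)Ce^{\Lambda(s)/2}$. For $u\ge0$, take $r=s(\Lambda(s)+2u)$. Then
$$\mathbb E_\rho F\le s\Lambda(s)+2su+C(1+\chi)e^{-u}.$$

The function $z\mapsto ze^{\sqrt z/s}=\sum_{j\ge0}z^{1+j/2}/(j!\,s^j)$ is convex on $[0,\infty)$. Jensen's inequality with $z=F^2$ gives $C^2e^{C/s}\le\mathbb E_\mu h^2=C^2e^{\Lambda(s)}$, so $C\le s\Lambda(s)$. Therefore
$$\mathbb E_\rho F\le2s\big(\Lambda(s)+u\big)+C\chi e^{-u}\qquad\text{for all }u\ge0.\tag{5.3}$$

Take $u=\lambda_sT$ and use (5.1) and (5.2). For $ks\le T$ we obtain
$$\mathbb EF(W^k)\le\big(2\Lambda(s)+B\big)s+C\chi e^{-\lambda_sT}.\tag{5.4}$$
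This proves (3.3) for any $A$ with $A\ge2\Lambda(s^*)$.

### Step IV: Choosing $A$

**Part (a).** By continuity, $F$ takes the value $s$ at some point of the compact set $\{F\le1/\beta\}$. It is Lipschitz on the unit neighborhood of that set. So $s/2\le F\le3s/2$ on a ball of radius $cs$, with $c>0$ independent of $s$.

It follows that $M(s)\ge c's^{D+2}$ for a constant $c'>0$. Since also $M(2s)\le M(2/\beta)$, there is a constant $c_0$ with
$$\Lambda(s)\le c_0+(D+2)\log(1/s)\qquad\text{for }0<s\le1/\beta.$$
As $1/s^*\le\beta+(A+B)/\epsilon$, it suffices to have
$$A\ge2c_0+2(D+2)\log\Big(\beta+\frac{A+B}\epsilon\Big).$$
This holds for all large $A$. For small $\epsilon$ it holds with $A=4(D+2)\log(1/\epsilon)$. We have now proved (3.3) and part (a) for every activation.

**Part (b).** Let $V(t)=\int_{\{F\le t\}}F^2\,dW$. By Fubini's theorem,
$$M(s)=\int_0^\infty V(sv/2)\,e^{-v}\,dv.$$
So if $V(2t)\le KV(t)$ for all $t>0$, then $\Lambda\le\log K$ and we may take $A=2\log K$.

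On $(0,\infty)$ the function $V$ is positive and nondecreasing, and $V(t)\asymp t^{2+D/2}$ as $t\to\infty$. Thus we only need to bound $V(2t)/V(t)$ as $t\to0$.

If the global minimizers are nondegenerate, there are finitely many of them, and near each one $F$ is comparable to the squared distance from it. Then $V(t)\asymp t^{2+D/2}$ as $t\to0$ as well.

If $\sigma$ is analytic, then so is $F$. For $0<t<1$, the number $V(t)$ is the volume of
$$X_t=\{(W,z):F(W)\le t,\ 0<z<F(W)^2\}.$$
These sets involve only the restriction of $F$ to one compact cube, so Lemma A.1 applies and bounds the ratio. ∎

## 6 Conclusion

The finite-horizon guarantee for SGD on regularized depth 2 nets reduces to a descent inequality and an estimate on the initial distribution. The architecture enters only through smoothness, quadratic growth of the loss, bounded gradient variance and, for the uniform constant, analyticity.

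We have not treated the separate continuous-time result of Gopalani et al. for SoftPlus gates, where time grows at a fixed temperature and mixing does play a role. For mini-batch SGD, it remains to understand which nets and data allow a global guarantee from an initialization that does not already have small risk.

## Appendix A. Comparing Volumes for Analytic Gates

Call a set *definable* if it is obtained from semialgebraic sets, and from graphs of real analytic functions restricted to compact cubes, by finitely many Boolean operations, products and coordinate projections. These are the globally subanalytic sets. Any set described from definable sets by logical connectives and real quantifiers is again definable. A function or a family of sets is definable if its graph is.

We use three standard facts (van den Dries, 1986; van den Dries & Miller, 1996). None of them concerns volumes or integrals.

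- **(F1)** For a definable family of subsets of $\mathbb R$, there is an $N$ such that each member is a union of at most $N$ points and intervals.
- **(F2)** For a definable family of nonempty sets $S_t$, there is a definable function with $x(t)\in S_t$.
- **(F3)** A definable function $(0,t_0)\to(0,\infty)$ is asymptotic to $ct^q$ as $t\to0$, for some $c>0$ and $q\in\mathbb Q$.

**Lemma A.1.** *Let $(X_t)_{0<t<1}$ be a definable family of bounded subsets of $\mathbb R^m$ of positive volume. Then ${\rm vol}(X_{2t})/{\rm vol}(X_t)$ is bounded as $t\to0$.*

*Proof.* We first push each set into the corner of the positive orthant. For $i=1,\dots,m$ in turn, replace every section parallel to the $i$-th axis by the interval $(0,l)$, where $l$ is the length of that section.

This preserves volume by Fubini's theorem. It preserves definability because, by (F1), $l$ is a sum of boundedly many differences of endpoints. After step $i$, the set is closed under decreasing the $i$-th coordinate within $(0,\infty)$. Later steps keep this property, because nested sections have ordered lengths. We obtain a definable family of bounded sets $Y_t\subset(0,\infty)^m$ with ${\rm vol}(Y_t)={\rm vol}(X_t)$ and
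$$x\in Y_t\ \text{ and }\ 0<x'\le x\text{ coordinatewise}\quad\Longrightarrow\quad x'\in Y_t.\tag{A.1}$$

For $t<1/2$, let $\delta(t)=\inf\{\theta>0:\theta Y_{2t}\not\subset Y_t\}$, which is finite and definable. By (A.1), the inclusion $\theta Y_{2t}\subset Y_t$ holds for $0<\theta<\delta(t)$ and fails for $\theta>\delta(t)$. In particular ${\rm vol}(Y_t)\ge\delta(t)^m\,{\rm vol}(Y_{2t})$. It suffices to show that $\delta(t)$ stays away from $0$ as $t\to0$.

Suppose it does not. Then (F3) forces $\theta(t):=\delta(t)+t\to0$. By (F2) there is a definable curve with
$$x(t)\in Y_{2t},\qquad \theta(t)x(t)\notin Y_t.$$
By (F3), each ratio $x_i(t/2)/x_i(t)$ has a positive limit. Hence $\theta(t)x(t)\le x(t/2)$ coordinatewise for small $t$. But $x(t/2)\in Y_t$, which contradicts (A.1). ∎

## Appendix B. Proof of Proposition 3.3

We construct a loss with a sequence of plateaus, each much wider than the region below it.

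**The loss.** Fix a small $\eta>0$. For $j\ge1$ let $R_j=\eta2^{-j^2}$ and $r_j=4^{-j}R_j=2R_{j+1}$. Every closed subset of $\mathbb R$ is the zero set of a nonnegative smooth function. We can therefore choose an even smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ outside $[-\eta,\eta]$ and vanishes exactly on
$$\{0\}\cup\bigcup_{j\ge1}\{r_j\le|w|\le R_j\}.$$
Put $F(w)=\int_0^wv\varphi(v)\,dv$. This function is even and nondecreasing in $|w|$. On $[r_j,R_j]$ it has a constant value $t_j>0$, and $t_j\to0$.

**The net.** Take $n=p=d=b=1$ and $a=x_1=y_1=\lambda=1$, and define
$$\sigma(w)=\ell^{-1}\big(1+F(w)-w^2/2\big).$$
The function $F(w)-w^2/2$ is constant for $|w|\ge\eta$. Its absolute value is at most $\eta^2/2$, and that of its derivative is at most $\eta$. So $\sigma$ satisfies Definition 2 with $M_D={\rm Lip}(\sigma)=O(\eta)$, and $\lambda_c<1$ for small $\eta$. We have $\tilde L=1+F$, and SGD is gradient descent on $F$.

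**The lower bound.** For large $j$, choose $s\in[2t_j/j,\,4t_j/j]$ with $s\le1/\beta$ and $T/s$ an integer. Then
$$\frac{\mu_s(|w|\ge r_j)}{\mu_s(|w|<r_j)}\ge\frac{(R_j-r_j)e^{-2t_j/s}}{r_j}\ge(4^j-1)e^{-j}\ge1.$$
The map $w\mapsto w-sF'(w)$ is nondecreasing and fixes $\pm r_j$, so it maps $\{|w|\ge r_j\}$ into itself. Starting from $\rho=\mu_s$, we therefore have, for every $k$,
$$\mathbb EF(W^k)\ge t_j/2\ge js/8.$$
Now take $\epsilon=(A+B)s$. Then $s^*=s$, and the right side of (3.3) equals $(A+B)s$ whatever the value of $C$. The inequality fails once $j>8(A+B)$. ∎

This $F$ is smooth and exactly quadratic at infinity, so it is a Villani function. The case $k=0$ shows that the bound $\mathbb E_{\mu_s}F=O(s)$, stated for all Villani functions in Proposition 3.2 of Shi et al. (2020), needs an additional hypothesis.

## Appendix C. A Poincaré Constant for Every $\lambda>0$

For completeness we check that the constant $\lambda_s$ of Definition 3 exists, by the perturbation argument of Holley & Stroock (1987).

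The Gaussian $\gamma=\mathcal N(0,\frac s{2\lambda}I)$ satisfies the classical inequality ${\rm Var}_\gamma[h]\le\frac s{2\lambda}\mathbb E_\gamma\|\nabla h\|^2$. Let $\Omega<\infty$ be the oscillation of $\frac1n\sum_i\tilde L_i$. The density $q=d\mu_s/d\gamma$ satisfies $\sup q/\inf q\le e^{2\Omega/s}$. Hence
$${\rm Var}_{\mu_s}[h]\le\mathbb E_{\mu_s}(h-\mathbb E_\gamma h)^2\le(\sup q)\,{\rm Var}_\gamma[h]\le e^{2\Omega/s}\frac s{2\lambda}\,\mathbb E_{\mu_s}\|\nabla h\|^2.$$
So (3.2) holds with $\lambda_s=\lambda e^{-2\Omega/s}$.
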